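# The Minimax Trajectory Length for Clustering Partially Observed Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long trajectories must be for exact clustering of stable, partially observed linear systems of unrestricted order, under white Gaussian inputs and subgaussian noise. Each of $K\ge2$ models generates $N\ge2$ trajectories, and the first $L+1$ Markov parameters of the models are separated at signal-to-noise ratio $s$. For fixed numbers of inputs and outputs, failure probability $\delta\le1/10$, and $KN/\delta\ge L$, the minimax length is of order
$$L+\frac{L\ln(KN/\delta)}{\min\{s,\ \ln^2(e+s),\ L\ln(e+s)\}}.$$
For large $s$ and sufficiently many trajectories, we also find the leading constant. The lower bound holds even when the models are known. It is attained, without knowledge of the models or their order, by two frequency-domain estimators. In contrast, every rule based on per-trajectory least squares estimates needs length of order $\ln^2N$ as $N\to\infty$.

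## I. Introduction

When many systems share a few dynamical models, their data can be pooled once each trajectory has been assigned to the right model. Rui and Dahleh [1] observed that this assignment needs only a short piece of the impulse response. They gave a sufficient trajectory length that is cubic in the number of Markov parameters used. They suspected that the cubic dependence could be reduced, and asked for lower bounds. In this paper we find the optimal length for their clustering problem, in terms of the separation and noise parameters of their guarantee.

### A. Model

A model $M=(C,A,B,D)$ generates data by
$$x_{t+1}=Ax_t+Bu_t+w^{(1)}_t,\qquad y_t=Cx_t+Du_t+w^{(2)}_t,\qquad x_0=0,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. A trajectory of length $T$ consists of $u_0,\dots,u_T$ and $y_1,\dots,y_T$. The Markov parameters are $G_0=D$ and $G_j=CA^{j-1}B$ for $j\ge1$. We write $G=[G_0\ \cdots\ G_L]$, where $L\ge1$.

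*Clusters.* There are $K$ models, and each generates $N$ independent, unlabeled trajectories. Their matrices $G$ are at least $\Delta$ apart. Let $\sigma_u^2$ be the input variance and $\Phi$ the noise level of [1], recalled in (4). The signal-to-noise ratio is
$$s=\sigma_u^2\Delta^2/\Phi .$$

*Problem statement.* We seek the least length $T^\star$ at which some rule recovers the partition of all $KN$ trajectories, with probability at least $1-\delta$, on every instance with the given $L,s,K,N,m,p$.

### B. Overview of Contributions

After a union bound over trajectories, the clustering condition in [1] reads
$$T-L\gtrsim \frac Ls\Big(p+L(m+n)+\ln\frac{KNT}\delta\Big)^2. \tag{1}$$
We show that the true requirement is governed by the exponent
$$\mathcal I_L(s)=L\ln\cosh\Big(\frac{\operatorname{arsinh}\sqrt s}{L}\Big).$$
Our results assume $K,N\ge2$ and $\delta\le1/10$.

- For fixed $m,p$ and $KN/\delta\ge L$, we prove $T^\star\asymp L+\ln(KN/\delta)/\mathcal I_L(s)$ at every $s>0$ (Theorem IV.2). Thus $L^3$ can be reduced to $L$, the order $n$ can be removed, and the logarithm need not be squared. On the other hand, the factor $1/s$ cannot persist for large $s$.
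- For fixed $m,p$, we prove $T^\star\sim\ln N/\mathcal I_L(s)$ when $s\to\infty$ and $\ln N$ dominates both $\ln(KL/\delta)$ and $L\mathcal I_L(s)$.
- The upper bounds come from large-deviation guarantees for two single-trajectory estimators (Theorem IV.1). They do not depend on the order or on a stability margin.
- The squared logarithm in (1) is unavoidable for least squares as $N\to\infty$ (Proposition IV.3), so a different estimator is necessary.

### C. Related Work

*1) Clustering.* Algorithms for mixtures of fully observed and partially observed linear systems are given in [2] and [3], respectively. Sharp recovery thresholds are known for Gaussian mixtures [4]. Lee, Jedra, Proutière and Yun [5] give a lower bound and a nearly optimal algorithm for mixtures of finite Markov chains. As in those two settings, our factor $\ln N$ comes from the least informative trajectory. The new difficulty is to find the worst-case error exponent under impulse response separation, and to attain it without knowing the noise spectrum. We know of no earlier matching bounds for this problem.

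*2) Finite sample identification.* Markov parameter estimation from one trajectory is analyzed in [6]–[9]. Nearly linear dependence on $L$ is already known under white noise, or with constants involving $\mathcal H_\infty$ norms [7], [8]. Such norms are not controlled by $\Phi$. Onatski and Kargin [10] use narrowband vectors to show that Gaussian Toeplitz matrices have small singular values. Our hard instances exploit the same weakness of white inputs.

*3) Tools.* Robust regression on Fourier coefficients is established practice in geophysics [11], and our sign instruments are related to the phase transform of [12]. Lemma V.1 combines classical facts about the Schur algorithm, or nonlinear Fourier transform [13]. The appendix uses the atomic norm of [14], a convexity argument for Gaussian mixtures as in [15], and a division into good and bad frequencies modeled on [16].

## II. Setup

### A. Notation

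We write $[a{:}b]=\{a,\dots,b\}$ and use a prime for the transpose. The letter $c$ denotes a positive constant that may change between lines. It is universal unless stated otherwise, as are the constants in $\lesssim$ and $\asymp$.

A sequence $f$ is identified with $f(z)=\sum_tf_tz^t$, so convolution $*$ corresponds to multiplication. The symbol $\int$ denotes the average over the unit circle $\mathbb T$. We set $\|f\|_2^2=\sum_t\|f_t\|^2$ and $\|f\|_\infty=\sup_{z\in\mathbb T}\|f(z)\|$. For a vector $X$, $\|X\|_1=\sum_j|X_j|$.

The *overlap* of two probability laws is one minus their total variation distance. Applying the same randomized map to both laws cannot decrease it.

On $x>0$, the ratio $\ln\cosh(x)/x$ increases and $\ln\cosh(x)/x^2$ decreases. Hence
$$\tfrac13\min(x^2,|x|)\le\ln\cosh x\le\min(x^2,|x|),\qquad L\mathcal I_L(s)\asymp\min\{s,\ln^2(e+s),L\ln(e+s)\}. \tag{2}$$
Also, multiplying $\operatorname{arsinh}\sqrt s$ by $\lambda\ge1$ multiplies $\mathcal I_d(s)$ by at most $\lambda^2$, and
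$$\mathcal I_d(s)/\lambda\le\mathcal I_{\lambda d}(s)\le\mathcal I_d(s),\qquad \mathcal I_d(\lambda s)\le\lambda\,\mathcal I_d(s). \tag{3}$$

### B. Assumptions

*Dynamics.* The realizations are minimal and strictly stable. Their common order is arbitrary.

*Distributions.* The inputs are $\mathcal N(0,\sigma_u^2I_m)$. Each noise vector satisfies $\mathbb Ee^{\langle a,w\rangle}\le e^{\sigma_w^2\|a\|^2/2}$ for all $a$. All inputs and noise vectors are independent.

*Noise level.* As in [1], every model satisfies
$$\|CA^L\|^2\|\Gamma_\infty\|+\sigma_w^2\|\Gamma^O_\infty\|\le\Phi, \tag{4}$$
where the norms are operator norms and
$$\Gamma_\infty=\sum_{t\ge0}A^t(\sigma_u^2BB'+\sigma_w^2I)(A^t)',\qquad \Gamma_\infty^O=I_p+\sum_{t\ge0}CA^t(CA^t)'.$$

*Clusters.* The matrices $G$ of distinct models are at Frobenius distance at least $\Delta$. This follows the text and algorithm of [1], whose displayed separation condition uses $G_1,\dots,G_{L+1}$ instead. The examples in Section V satisfy both versions. Throughout, $K,N\ge2$ and $\delta\le1/10$. A rule may know $L,\Delta,\Phi$ and $\sigma_u$.

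### C. System Trajectories

Unless stated otherwise, we rescale inputs and outputs so that $\sigma_u=\Phi=1$ and $\Delta^2=s$. For $t\in[L{:}T]$,
$$y_t=(G*u)_t+v_t,\qquad v_t=CA^Lx_{t-L}+\sum_{j=1}^LCA^{j-1}w^{(1)}_{t-j}+w^{(2)}_t .$$
Put $\zeta_t=(u_t,\,w_t^{(1)}/\sigma_w,\,w_t^{(2)}/\sigma_w)$ for $t\in[0{:}T]$, and $\zeta_t=0$ otherwise. Expanding the state and using (4), each coordinate of $v$ has the form
$$f*\zeta,\qquad \|f\|_2\le1, \tag{5}$$
for a deterministic row filter $f$ whose input coefficients vanish at lags $0,\dots,L$. The upper bounds use nothing else about the dynamics.

## III. Algorithm

Condition (5) bounds the power of the disturbance, but allows that power to concentrate at a few frequencies. Both estimators therefore limit the influence of any one frequency.

For an interval $J$ of $P$ integers, let $H_J$ be the orthogonal Hartley matrix,
$$(H_J)_{jt}=P^{-1/2}\big(\cos(2\pi jt/P)+\sin(2\pi jt/P)\big),\qquad j\in[0{:}P-1],\ t\in J.$$
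Given $\varepsilon\in(0,1/4]$, put $a=\lceil\varepsilon P\rceil$. The taper $\tau$ takes the value $\min(i,P+1-i,a)/a$ at the $i$th point of $J$. It equals one on an interval of at least $(1-2\varepsilon)P$ points, which we call the *flat part* of $J$. Set $W_J=H_J\operatorname{diag}(\tau)$. These matrices act on a sequence through its restriction to $J$.

*Sign instrument estimator.* Take $J=[L{:}T-L]$ and $\varepsilon=1/4$. For each input coordinate $u^i$, define
$$\phi^i=\mu^{-1}W_J'\operatorname{sign}(H_Ju^i),\qquad \mu=\sqrt{2/\pi}\sum_{t\in J}\tau_t .$$
With $\phi_t=(\phi^1_t,\dots,\phi^m_t)'$, let $\widehat G$ solve the linear equations
$$\sum_{t\in J}(y-\widehat G*u)_{t+j}\,\phi_t'=0,\qquad j\in[0{:}L]. \tag{6}$$
If the system is singular, set $\widehat G=0$.

*Robust spectral estimator.* Take $J_0=[L{:}T]$ and a small $\varepsilon$. For each output coordinate $y^i$, let the $i$th row of $\widehat G$ minimize $\mathcal L(y^i-g*u)$ over row filters $g=(g_0,\dots,g_L)$, where
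$$\mathcal L(x)=\sum_j\ln\cosh\frac{(W_{J_0}x)_j}{\sqrt{L+1}}. \tag{7}$$
This is a smooth convex problem.

**Algorithm 1.**

1. Estimate $G$ from each trajectory. Use (7) if $s$ is at least the constant $s_0$ of Theorem IV.1(b), and use (6) otherwise.
2. Link two trajectories if their estimates are at Frobenius distance less than $\Delta/2$.
3. Return the connected components.

The output is correct whenever all estimation errors are below $\Delta/4$. The pooled estimation and realization steps of [1] can then be run unchanged.

## IV. Results

### A. Estimation with a Single Trajectory

**Theorem IV.1.** *Consider one trajectory from a model satisfying Section II-B.*

*(a) If $T\ge4L$, the estimator (6) satisfies*
$$\mathbb P\big[\|\widehat G-G\|_F\ge\Delta/4\big]\le2\exp\Big(-\frac{cTs}{mpL}\Big)+14L\exp\Big(-\frac{cT}{m^2L}\Big).$$

*(b) For each $\varepsilon\in(0,1/100)$ there are $s_0$ and $c_0$, depending only on $\varepsilon,m,p$, such that if $s\ge s_0$ and $T\ge c_0L$, the estimator (7) satisfies*
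$$\mathbb P\big[\|\widehat G-G\|_F\ge\Delta/4\big]\le L\exp\big(-(1-16\varepsilon)\,T\,\mathcal I_L(s)\big).$$

The proofs are in Sections VI-B and VI-C.

### B. Limits of Exact Clustering

**Theorem IV.2.** *Under the assumptions of Section II-B, the following hold.*

*(a) For every $\varepsilon\in(0,1)$,*
$$T^\star\ge\max\Big\{L,\ \frac{(1-\varepsilon)\ln\big(N\sqrt{K/\delta}/8\big)}{\mathcal I_L(s/\varepsilon)}\Big\}.$$
*This holds even for known models of order $L$ with isotropic Gaussian noise.*

*(b) If $KN/\delta\ge L$, then, with constants depending only on $m,p$,*
$$T^\star\asymp L+\frac{\ln(KN/\delta)}{\mathcal I_L(s)}\asymp L+\frac{L\ln(KN/\delta)}{\min\{s,\ln^2(e+s),L\ln(e+s)\}}.$$

*(c) Fix $m,p$. Along any sequence of parameters with $s\to\infty$, $\ln(KL/\delta)=o(\ln N)$ and $L\mathcal I_L(s)=o(\ln N)$,*
$$T^\star=(1+o(1))\frac{\ln N}{\mathcal I_L(s)}.$$

*Algorithm 1 attains the upper bounds in (b) and (c), with $\varepsilon$ tending to zero slowly in (c).*

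The next result concerns the first step of the algorithm in [1]. Define $T^\star_{\rm LS}$ like $T^\star$, but restrict the rule to the inputs and the per-trajectory least squares estimates
$$\arg\min_{G}\sum_{t=L}^T\|y_t-(G*u)_t\|^2.$$

**Proposition IV.3.** *Fix $L,s,\delta$, and let $K=2$ and $m=p=1$. Then*
$$\liminf_{N\to\infty}\frac{T^\star_{\rm LS}}{\ln^2N}\ge\frac{cL}s .$$

At low signal-to-noise ratio, the lower bound does not need models of high order.

**Proposition IV.4.** *Let $L\ge2$, $K=2$ and $m=p=1$, and let $s$ be below a universal constant. There are two models of order two for which exact clustering requires $T\gtrsim L\ln(N)/s$.*

These propositions are proved in Sections VI-D and VI-E.

### C. Interpretation of Results

*The horizon multiplies the logarithm.* With independent Gaussian regressors and white noise, two known models can be distinguished with exponent $\frac12\ln(1+s/4)$ per sample, in any dimension. For dynamical systems and $s\le1$, the worst-case exponent is smaller by a factor of order $L$. The difference between two models can occupy a frequency band of width about $1/L$, which contains only about $T/L$ degrees of freedom of the input.

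*Separation has diminishing returns.* In the regime of Theorem IV.2(c),
$$T^\star\sim\frac{8L\ln N}{\ln^2s}\quad\text{if }\ln s=o(L),\qquad\qquad T^\star\sim\frac{2\ln N}{\ln s}\quad\text{if }L=o(\ln s).$$
The exponent for independent regressors is recovered, up to a constant, only when $s$ is exponentially large in $L$.

*Comparison with [1].* The exact recovery condition in the end-to-end proposition of [1] does not involve $N$. By Theorem IV.2(a), it cannot hold in that form, and the union bound included in (1) is needed. As $N\to\infty$, the right side of (1) behaves like $L\ln^2(N)/s$. Proposition IV.3 shows that this cannot be improved for least squares, whatever clustering method follows it. Algorithm 1 saves a factor of order $\ln N$.

*What remains open.* We have not optimized the dependence on $m$ and $p$. When $KN/\delta<L$, our upper bound has $\ln(KNL/\delta)$ in place of $\ln(KN/\delta)$. For large $s$, models of small fixed order may be easier to cluster than our examples of order $L$.

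## V. Proof of Theorem IV.2

We first solve an extremal problem for polynomials, which determines the exponent in both directions. We then turn its extremizers into models, and pass from pairs of models to clustering.

*The least informative filter.*

**Lemma V.1.** *Every complex polynomial $b$ of degree less than $d$ satisfies*
$$\tfrac12\int\ln(1+|b|^2)\ge\mathcal I_d(\|b\|_\infty^2).$$
*For every $s>0$ there is a real polynomial $b$ of degree less than $d$ with $b(1)^2=s$ and $\frac12\int\ln(1+|b|^2)=\mathcal I_d(s)$.*

*Proof.* By the Fejér–Riesz theorem, $1+|b|^2=|a|^2$ on $\mathbb T$ for a polynomial $a$ of degree less than $d$, with $a(0)>0$ and no zeros in the closed unit disc. Thus $\frac12\int\ln(1+|b|^2)=\ln a(0)$. The maximum principle gives $|b/a|<1$ in the disc.

After multiplying $b$ by a unimodular constant, write $b(0)/a(0)=\tanh\theta$ with $\theta\ge0$. Define
$$a_1=a\cosh\theta-b\sinh\theta,\qquad b_1=(b\cosh\theta-a\sinh\theta)/z .$$
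Then $b_1$ is a polynomial of degree less than $d-1$, and $|a_1|^2=1+|b_1|^2$ on $\mathbb T$. Moreover, $a_1$ has no zeros in the closed disc and $a_1(0)=a(0)/\cosh\theta$. Since $b=a_1\sinh\theta+zb_1\cosh\theta$, we have
$$\operatorname{arsinh}|b|\le\theta+\operatorname{arsinh}|b_1|\quad\text{on }\mathbb T.$$
After $d$ such steps the second polynomial is zero. We obtain $\theta_1,\dots,\theta_d\ge0$ with
$$\ln a(0)=\sum_i\ln\cosh\theta_i,\qquad \operatorname{arsinh}\|b\|_\infty\le\sum_i\theta_i.$$
Convexity of $\ln\cosh$ gives the inequality.

For the second claim, take $\theta=d^{-1}\operatorname{arsinh}\sqrt s$. Starting from $(a,b)=(1,0)$, apply $d$ times the inverse step
$$(a,b)\mapsto(a\cosh\theta+zb\sinh\theta,\ a\sinh\theta+zb\cosh\theta).$$
It preserves the identity $|a|^2=1+|b|^2$ and the absence of zeros of $a$ in the closed disc. At the end, $\deg b<d$, $a(0)=\cosh^d\theta$ and $b(1)=\sinh(d\theta)$. ∎

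*Models with large overlap.* By Craig's formula for the Gaussian tail, the overlap of $\mathcal N(x,I)$ and $\mathcal N(-x,I)$ is
$$\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{\|x\|^2}{2\sin^2\theta}\Big)d\theta\ \ge\ \tfrac12e^{-\|x\|^2}. \tag{8}$$

**Proposition V.2.** *For every $\varepsilon\in(0,1)$ there are $K$ models of order $L$, with isotropic Gaussian noise, that satisfy Section II-B and contain $\lfloor K/2\rfloor$ disjoint pairs with the following property. For every $T$, the two trajectory laws in each pair have overlap at least*
$$\tfrac12\exp\big(-T\,\mathcal I_L(s/\varepsilon)/(1-\varepsilon)\big).$$

*Proof.* It suffices to treat $m=p=1$, since the matrices can be padded with zeros. Put
$$k=\lceil\varepsilon L\rceil,\qquad d=L+1-k,\qquad q(z)=(1+z+\dots+z^{k-1})/\sqrt{2k}.$$
Let $b$ be the extremal polynomial of Lemma V.1, of degree less than $d$, with $b(1)^2=sL/k$. Identify polynomials of degree less than $L$ with vectors in $\mathbb R^L$.

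Let $C=e_1'$ and $D=0$, and let $A$ be the nilpotent shift with $CA^{j-1}=e_j'$. For a large number $\lambda$, take $K$ of the models
$$B_{i,\pm}=\pm qb/\sqrt2+i\lambda e_L,\qquad i=1,\dots,\lceil K/2\rceil .$$
They are minimal because $G_L\ne0$, and models with different $i$ are separated. Within a pair, the squared distance is
$$2\|qb\|_2^2\ge2q(1)^2b(1)^2/L=s.$$

Let $w^{(2)}_t\sim\mathcal N(0,1/4)$ and $w^{(1)}_t=q\xi_t+\tilde\xi_t/(2\sqrt L)$, where $\xi_t\in\mathbb R$ and $\tilde\xi_t\in\mathbb R^L$ are independent standard Gaussians. The process noise covariance is $Q=qq'+I/(4L)$. The change of state $x\mapsto\frac12Q^{-1/2}x$ makes it isotropic, with $\sigma_w^2=1/4$. Since $A^L=0$, the left side of (4) in these coordinates is $\frac14+\operatorname{Tr}Q=1$.

Within a pair, the outputs are obtained by a common randomized map from $u$ and
$$\pm(b*u)_t/\sqrt2+\xi_t,\qquad t\in[0{:}T-1].$$
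Let $\mathcal T_b$ be the $T\times T$ lower triangular Toeplitz matrix of $b$. By (8), the overlap is at least
$$\tfrac12\,\mathbb E\,e^{-\|\mathcal T_bu\|^2/2}=\tfrac12\det(I+\mathcal T_b'\mathcal T_b)^{-1/2}.$$

Let $a$ be the real polynomial constructed with $b$ in Lemma V.1. For $x\in\mathbb R^T$, Parseval's identity gives
$$\|\mathcal T_{1/a}x\|^2+\|\mathcal T_{b/a}x\|^2\le\|x/a\|_2^2+\|bx/a\|_2^2=\|x\|^2.$$
Triangular Toeplitz matrices multiply like power series, so $I+\mathcal T_b'\mathcal T_b\preceq\mathcal T_a'\mathcal T_a$. The overlap is therefore at least
$$\tfrac12a(0)^{-T}=\tfrac12e^{-T\mathcal I_d(sL/k)}.$$
Finally, use $d\ge(1-\varepsilon)L$, $k\ge\varepsilon L$ and (3). ∎

*From overlap to clustering.* The cluster sizes are known, so one ambiguous trajectory is not enough. We need one in each cluster of some pair.

**Lemma V.3.** *Suppose the models contain $\lfloor K/2\rfloor$ disjoint pairs whose observation laws have overlap at least $\alpha$. If a rule succeeds with probability at least $1-\delta$ under every balanced assignment, then $N\alpha\le4\sqrt{\delta/K}$.*

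*Proof.* Choose the balanced assignment uniformly at random. Write the two laws in each pair as mixtures with a common component of weight $\alpha$. Call an observation *erased* if it comes from that component. Reveal the pair of every observation, the erasures, and the labels of all unerased observations.

The posterior is uniform over the consistent partitions. If both clusters of some pair contain an erasure, exchanging two erased observations gives another consistent partition, since $N\ge2$. The rule then errs with conditional probability at least $1/2$.

Put $x=1-(1-\alpha)^N$. Since $\lfloor K/2\rfloor\ge K/3$, we have $1-e^{-Kx^2/3}\le2\delta$. Thus $x^2\le7.5\,\delta/K$. Considering a single pair also gives $x^2\le2\delta$, so $x\le1/2$. Hence
$$N\alpha\le-\ln(1-x)\le1.4x\le4\sqrt{\delta/K}.\qquad∎$$

*Completing the proof.* Proposition V.2 and Lemma V.3 give the second term in (a). For the first term, use the same $A$, $C$ and noise with $B=i\lambda e_L$, $i=1,\dots,K$. These models have identical trajectory laws when $T<L$.

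For the lower bound in (b), take $\varepsilon=1/2$ and use (3). Since $N\sqrt{K/\delta}>8.9$, we have $\ln(N\sqrt{K/\delta}/8)\gtrsim\ln(KN/\delta)$.

For the upper bounds, apply Theorem IV.1 to all $KN$ trajectories. If $s\ge s_0$, it suffices that
$$T\ge c_0L+\frac{\ln(KNL/\delta)}{(1-16\varepsilon)\mathcal I_L(s)}. \tag{9}$$
If $s<s_0$, it suffices that $T\ge c\,(m^2+mp/s)L\ln(KNL/\delta)$. Take $\varepsilon=1/200$, and use $\mathcal I_L(s)\le s/L$ and $L\le KN/\delta$. Together with (2), this proves (b).

For fixed $\varepsilon$, the ratio $\operatorname{arsinh}\sqrt{s/\varepsilon}\,/\operatorname{arsinh}\sqrt s$ tends to one as $s\to\infty$. Hence $\mathcal I_L(s/\varepsilon)/\mathcal I_L(s)\to1$ uniformly in $L$. Part (c) follows from (a) and (9) by letting $\varepsilon\downarrow0$. ∎

## VI. Appendix

Throughout the appendix, $\ell=L+1$.

### A. The Tapered Transform

For a complex sequence $x$, define the atomic norm
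$$\|x\|_J=\inf\Big\{\sum_i|c_i|:\ x_t=\sum_ic_i\omega_i^{-t}\text{ for all }t\in J,\ \omega_i\in\mathbb T\Big\}.$$
Taking real or imaginary parts does not increase this norm. Fourier inversion gives $\|x\|_J\le\int|x(z)|$ for finitely supported $x$.

**Lemma VI.1.** *Let $P=|J|$. Then $\|W_Jx\|_1\le\sqrt{2P/\varepsilon}\,\|x\|_J$ for every $x$. Moreover, if $\|f\|_2\le1$ and $\sigma\in[-1,1]^P$, the coefficients of the linear form $\zeta\mapsto\langle\sigma,W_J(f*\zeta)\rangle$ have squared norm at most $2P/\varepsilon$.*

*Proof.* The taper is $1/a$ times the convolution of the indicators of two intervals, of lengths $a$ and $P+1-a$. By Cauchy–Schwarz and the discrete Parseval identity, for every $z\in\mathbb T$,
$$\sum_{\omega^P=1}|\tau(z\omega)|\le P\sqrt{(P+1-a)/a}\le P/\sqrt\varepsilon .$$
Each row of $H_J$ is a sum of two characters with coefficients of modulus $(2P)^{-1/2}$. Hence $\|W_J(z^t)_t\|_1\le\sqrt{2P/\varepsilon}$, which proves the first claim.

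The same bound shows that the sequence $W_J'\sigma$ has transform at most $\sqrt{2P/\varepsilon}$ in modulus on $\mathbb T$. The coefficients of the linear form are the cross-correlations of this sequence with $f$. Parseval's identity gives the second claim. ∎

### B. Proof of Theorem IV.1(a)

**Lemma VI.2.** *Let $f$ be a real, possibly two-sided filter with $\|f\|_2\le1$, and let $Z=\sum_{t\in J}\phi_t^i(f*\zeta)_t$. Then $\mathbb EZ$ is the coefficient of $u^i$ in $f_0$, and $Z-\mathbb EZ$ is subgaussian with variance proxy $c/T$.*

*Proof.* Put $\xi=H_Ju^i$, a standard Gaussian vector, and $\sigma=\operatorname{sign}\xi$. Since $\mathbb E\sigma\xi'=\sqrt{2/\pi}\,I$, we have
$$\mathbb E\,\phi^i_tu^i_{t'}=\mathbf 1_{\{t=t'\}}\,\tau_t\Big/\sum_j\tau_j .$$
The remaining coordinates of $\zeta$ are centered and independent of $\phi^i$. This gives the mean.

Write $Z=\sigma'\Theta\xi+\sigma'\Theta^\circ\zeta^\circ$, where $\zeta^\circ$ collects the coordinates of $\zeta$ other than $(u^i_t)_{t\in J}$. Since $\mu\gtrsim T$, Lemma VI.1 gives
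$$\|\Theta'x\|^2+\|(\Theta^\circ)'x\|^2\le\nu:=c/T\qquad\text{for all }x\in[-1,1]^{|J|}.$$
We split $Z$ into three terms.

- Given $\xi$, the term $\sigma'\Theta^\circ\zeta^\circ$ has variance proxy $\nu$.
- Averaging over random sign vectors $x$ gives $\|\Theta\|_F^2\le\nu$. By Gaussian concentration, the centered diagonal term $\sum_j\Theta_{jj}(|\xi_j|-\mathbb E|\xi_j|)$ has variance proxy $\nu$.
- The off-diagonal term equals $4\,\mathbb E_S\sum_{j\in S,\,k\notin S}\Theta_{jk}\sigma_j\xi_k$, where $S$ is a uniformly random subset of indices. Given $S$ and $(\xi_j)_{j\in S}$, the sum is a centered Gaussian of variance at most $\nu$. By Jensen's inequality, this term has variance proxy $16\nu$.

Adding the three terms proves the lemma. ∎

Suppose $Z_1,\dots,Z_k$ are centered with variance proxy $\nu$, with arbitrary dependence. Convexity gives $\mathbb E\exp\big(c\sum_jZ_j^2/(k\nu)\big)\le2$, and so
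$$\mathbb P\Big[\sum_jZ_j^2\ge x\Big]\le2e^{-cx/(k\nu)}. \tag{10}$$

Put $R_d=\sum_{t\in J}u_{t+d}\phi_t'$ and $V_j=\sum_{t\in J}v_{t+j}\phi_t'$. The equations (6) read $(\widehat G-G)R=V$. Here $V=[V_0\ \cdots\ V_L]$, and $R$ is block Toeplitz with $(i,j)$ block $R_{j-i}$. By (5) and Lemma VI.2, $\mathbb EV=0$ and $\mathbb ER=I$. By (10),
$$\mathbb P\big[\|V\|_F\ge\sqrt s/8\big]\le2e^{-cTs/(mpL)}.$$

The norm $\|R-I\|$ is at most $\sup_{z\in\mathbb T}\|E(z)\|_F$, where $E(z)=\sum_{|d|\le L}(R_d-\mathbb ER_d)z^d$. For fixed $z$, Lemma VI.2 shows that the real and imaginary parts of each entry of $E(z)$ have variance proxy $cL/T$. Thus
$$\mathbb P\big[\|E(z)\|_F\ge1/4\big]\le2e^{-cT/(m^2L)}.$$
By Bernstein's derivative inequality for trigonometric polynomials, the supremum of $\|E(z)\|_F$ is at most twice its maximum over $7L$ equally spaced points. Hence $\|R-I\|\le1/2$ except with probability $14Le^{-cT/(m^2L)}$.

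Outside the two exceptional events, $\|\widehat G-G\|_F\le2\|V\|_F<\sqrt s/4$. ∎

### C. Proof of Theorem IV.1(b)

We begin with a small-ball bound for one fixed filter.

**Lemma VI.3.** *Every centered real Gaussian vector $X$ satisfies $\mathbb Ee^{-\|X\|_1}\le\mathbb Ee^{-\|X\|_2^2/2}$.*

*Proof.* Let $\Sigma$ be the covariance of $X$. Expansion in principal minors gives
$$F(\theta):=\ln\det\big(I+\operatorname{diag}(e^{\theta_j})\Sigma\big)=\ln\sum_S\det(\Sigma_{SS})\,e^{\sum_{j\in S}\theta_j}.$$
So $F$ is convex, and $\gamma_j:=\partial_jF(0)\in[0,1]$.

For a standard Gaussian $Z$, we have $e^{-|x|}=\mathbb Ee^{-x^2/(2Z^2)}$. Take independent copies $Z_j$ and set $\theta_j=-\ln Z_j^2$. Then
$$\mathbb Ee^{-\|X\|_1}=\mathbb Ee^{-F(\theta)/2}\le e^{-F(0)/2}\prod_j\mathbb E|Z_j|^{\gamma_j}\le e^{-F(0)/2}=\mathbb Ee^{-\|X\|_2^2/2}.\qquad∎$$

**Lemma VI.4.** *Let $f$ be a complex row polynomial of degree less than $d$ with $\|f\|_\infty\ge1$. Let $J\subset[d-1{:}T]$ be an interval. For all $\eta,x>0$,*
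$$\mathbb P\big[\|f*u\|_J\le\eta x\big]\le\exp\Big(x\sqrt{2|J|/\varepsilon}-(1-2\varepsilon)|J|\,\mathcal I_d(\eta^{-2}/4)\Big).$$

*Proof.* Replace $f$ by its coefficientwise real or imaginary part, chosen so that $\|f\|_\infty\ge1/2$. This does not increase $\|f*u\|_J$. Put $X=\eta^{-1}W_J(f*u)$. By Lemma VI.1, Markov's inequality and Lemma VI.3, the probability is at most
$$e^{x\sqrt{2|J|/\varepsilon}}\,\mathbb Ee^{-\|X\|_2^2/2}.$$

Since $H_J$ is orthogonal, $\|X\|_2$ is at least the norm of $\eta^{-1}f*u$ on the flat part of $J$. Let $Q\ge(1-2\varepsilon)|J|$ be the size of that part. The last expectation is then at most $(\det\Sigma)^{-1/2}$, where $\Sigma$ is the $Q\times Q$ Toeplitz matrix with symbol $1+\eta^{-2}\|f(z)\|^2$.

Szegő's inequality [17] states that a $Q\times Q$ Toeplitz matrix with positive continuous symbol $S$ has determinant at least $\exp(Q\int\ln S)$. Choose a unit vector $e\in\mathbb C^m$ with $\|fe\|_\infty\ge1/2$. Since $\|f(z)\|\ge|f(z)e|$, Lemma V.1 applied to $b=fe/\eta$ finishes the proof. ∎

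For the rest of this section, put
$$\mathcal I=\mathcal I_L(s),\qquad r=\lceil\ln s\rceil,\qquad\beta=r/\varepsilon,\qquad\eta=s^{-(1-\varepsilon)/2}.$$
We enlarge $s_0$ and $c_0$ as needed. The notation $x\lessapprox y$ means $x\le c_1r^{c_2}y$, with $c_1,c_2$ depending only on $\varepsilon,m,p$. By (2),
$$\ell\mathcal I\asymp r\min(r,\ell). \tag{11}$$
For $s\ge s_0$ and $d\le(1+3\varepsilon)\ell$, we also have
$$\mathcal I_d(\eta^{-2}/4)\ge(1-8\varepsilon)\mathcal I. \tag{12}$$
Indeed, the ratio of the two inverse hyperbolic sines tends to $1-\varepsilon$. If $L\ge2/\varepsilon$, then $d\le(1+4\varepsilon)L$, and the scaling bounds of Section II-A apply. For the finitely many smaller $L$, use $\mathcal I_d(s)=\operatorname{arsinh}\sqrt s+O(d)$.

Let $P=|J_0|$, and let $J$ be the flat part of $J_0$ with its first $\ell$ points removed. For large $c_0$, we have $P\ge\ell$ and $(1-3\varepsilon)T\le|J|\le P\le T$.

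*Step 1: A bank of narrowband filters.* A union bound over a net of all filters would cost a factor exponential in $\ell$. We avoid it by treating one frequency band at a time. Define
$$q=\lceil\varepsilon\ell/r\rceil,\qquad\psi(z)=\Big(\frac1q\sum_{t=0}^{q-1}z^t\Big)^r.$$
Then $\psi(1)=1$, $\deg\psi\le\varepsilon\ell$, and
$$|\psi(e^{2\pi ix/\ell})|\le\min\big\{1,(\beta/(2|x|))^r\big\}\qquad\text{for }|x|\le\ell/2. \tag{13}$$
As $r\ge2$, comparison with an integral shows that the sum of $|\psi|$ over any $Q\ge\ell$ equally spaced points of $\mathbb T$ is at most $4\beta Q/\ell$.

Let $z_k=e^{2\pi ik/\ell}$ and $\psi_k(z)=\psi(z/z_k)$ for $k\in[0{:}L]$. Then
$$\sum_k|\psi_k(z)|\le4\beta\quad(z\in\mathbb T),\qquad\sum_{\omega^P=1}|\psi_k(\omega)|\le4\beta P/\ell. \tag{14}$$

*Step 2: Every band is excited.* Put $R=\sqrt{8\beta/\ell}$. Let $\mathcal A_k$ be the set of complex row polynomials $e$ with
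$$\deg e\le L+\varepsilon\ell,\qquad\|e(z_k)\|=1,\qquad\|e\|_2\le R.$$
We claim that, except with probability $2\ell e^{-(1-15\varepsilon)T\mathcal I}$,
$$\|(\psi_k^2e)*u\|_J\ge\eta\sqrt T/\ell\qquad\text{for all }k\text{ and all }e\in\mathcal A_k. \tag{15}$$

Both $e$ and $\psi_ke$ have degree less than $2\ell$. Their squared norms are therefore averages over the $2\ell$th roots of unity. By (13), $|\psi_k|\le4^{-r}\le1/s$ at all but $n_0\le\min(8\beta+1,2\ell)$ of these roots.

The values of $e/\sqrt{2\ell}$ at the exceptional roots lie in a ball of radius $R$ in real dimension $2mn_0$. Take a maximal $R/s$-separated set of these value vectors. It yields a set $\mathcal N_k\subset\mathcal A_k$ of size at most $(3s)^{2mn_0}$ such that every $e\in\mathcal A_k$ has some $\tilde e\in\mathcal N_k$ with
$$\|\psi_k(e-\tilde e)\|_2\le3R/s.$$
By (11), $\ln|\mathcal N_k|\le\varepsilon T\mathcal I$ for large $c_0$.

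Apply Lemma VI.4 to $f=\psi_k^2\tilde e$ with $x=2\sqrt T/\ell$ and $d=\lfloor(1+3\varepsilon)\ell\rfloor$. By (11), the positive term in the exponent is at most $\varepsilon T\mathcal I$ for large $s_0$. By (12), the subtracted term is at least $(1-13\varepsilon)T\mathcal I$. Hence, except with probability $e^{-(1-15\varepsilon)T\mathcal I}$,
$$\|(\psi_k^2\tilde e)*u\|_J\ge2\eta\sqrt T/\ell\qquad\text{for all }\tilde e\in\mathcal N_k.$$

The function $u\mapsto\|\psi_k*u\|_2$ is $1$-Lipschitz. Integrating (14) gives $\|\psi_k\|_2^2\le4\beta/\ell$, so its mean square is at most $4\beta m(T+1)/\ell$. Gaussian concentration and (11) give $\|\psi_k*u\|_2\lessapprox\sqrt{T/\ell}$, except with probability $e^{-T\mathcal I}$. In that case, Cauchy–Schwarz on $\mathbb T$ gives
$$\|(\psi_k^2(e-\tilde e))*u\|_J\le\|\psi_k(e-\tilde e)\|_2\,\|\psi_k*u\|_2\lessapprox\frac{\sqrt T}{s\ell}.$$
This is at most $\eta\sqrt T/\ell$ for large $s_0$. A union bound over $k$ proves (15).

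*Step 3: Effect of the disturbance.* Fix an output coordinate, and write $v$ for its disturbance. Let $\sigma$ be an independent uniform sign vector. By (5) and Lemma VI.1,
$$\mathbb Ee^{\mathcal L(v)}=\mathbb E\exp\big(\ell^{-1/2}\langle\sigma,W_{J_0}v\rangle\big)\le e^{T/(\varepsilon\ell)}.$$
Thus, except with probability $e^{-T\mathcal I}$,
$$\mathcal L(v)\le T/(\varepsilon\ell)+T\mathcal I\lessapprox T/\ell .$$

Let $h$ be the corresponding row of $\widehat G-G$. Optimality gives $\mathcal L(v-h*u)\le\mathcal L(v)$. Since $\mathcal L$ is even and convex, $\mathcal L(h*u/2)\le\mathcal L(v)$.

Split the coordinates of $X=W_{J_0}(h*u)$ according to whether $|X_j|\le2\sqrt\ell$. By (2), this gives $X=X^{(1)}+X^{(2)}$ with
$$\|X^{(1)}\|_2^2\lessapprox T,\qquad\|X^{(2)}\|_1\lessapprox T/\sqrt\ell .$$
Invert the Hartley transform. On the flat part of $J_0$,
$$(h*u)_t=\sum_{\omega^P=1}\big(a^{(1)}_\omega+a^{(2)}_\omega\big)\omega^{-t},\qquad\|a^{(1)}\|_2\lessapprox1,\quad\|a^{(2)}\|_1\lessapprox\sqrt{T/\ell}.$$
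Since $\deg\psi_k^3\le\ell$, filtering by $\psi_k^3$ multiplies each term by $\psi_k(\omega)^3$ on $J$. Hence
$$\|(\psi_k^3h)*u\|_J\le\sum_\omega|\psi_k(\omega)|\big(|a_\omega^{(1)}|+|a_\omega^{(2)}|\big).$$

By (14) and the Schur test, the matrix $(|\psi_k(\omega)|)_{k,\omega}$ has operator norm at most $4\beta\sqrt{P/\ell}$. Each of its columns has Euclidean norm at most $4\beta$. Applying the first bound to $a^{(1)}$ and the second to $a^{(2)}$, we obtain
$$\sum_k\|(\psi_k^3h)*u\|_J^2\lessapprox T/\ell. \tag{16}$$

*Step 4: Combining the bands.* Call $k$ *good* if $h(z_k)\ne0$ and $\|\psi_kh\|_2\le R\|h(z_k)\|$. We have $\sum_k\|h(z_k)\|^2=\ell\|h\|_2^2$. By (14), the other indices contribute at most
$$R^{-2}\sum_k\|\psi_kh\|_2^2\le\tfrac12\ell\|h\|_2^2.$$
For good $k$, the polynomial $\psi_kh/\|h(z_k)\|$ belongs to $\mathcal A_k$. So (15) gives
$$\sum_k\|(\psi_k^3h)*u\|_J^2\ge\frac{\eta^2T}{2\ell}\|h\|_2^2 .$$
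Comparison with (16) yields $\|h\|_2^2\lessapprox s^{1-\varepsilon}$, which is less than $s/(16p)$ for large $s_0$.

Summing over the $p$ rows gives $\|\widehat G-G\|_F<\sqrt s/4$. The total failure probability is at most
$$(p+2\ell)\,e^{-(1-15\varepsilon)T\mathcal I}\le Le^{-(1-16\varepsilon)T\mathcal I}.\qquad∎$$

### D. Proof of Proposition IV.3

Since $T^\star_{\rm LS}\ge T^\star\to\infty$, we may take $T$ large with $L$ and $s$ fixed. The constants in $O(\cdot)$ and $O_P(\cdot)$ below may depend on $L$ and $s$.

*Models.* Take standard Gaussian inputs and noise. Let $S$ be the $L\times L$ shift of Proposition V.2, let $\rho=\sqrt{1-1/T}$, and let $\gamma^2=3s/(2\ell)$. Set
$$A=\operatorname{diag}(S,\rho),\quad C=[\,L^{-1/2}e_1'\ \ T^{-1/2}\,],\quad B_\pm=[\,\pm\gamma\sqrt L\,\mathbf 1'\ \ 1\,]',\quad D_\pm=\pm\gamma .$$
Both models are minimal, because their two blocks are minimal and have disjoint spectra. We have $\Gamma^O_\infty=3$, $\|CA^L\|^2\le1/T$ and $\operatorname{Tr}\Gamma_\infty=2T+O(1)$. Thus (4) holds with $\Phi=6$. The squared separation is $4\gamma^2\ell=6s$.

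*Conditional overlap.* Let $U$ have columns $(u_t,\dots,u_{t-L})'$ for $t\in[L{:}T]$, and let $y=(y_L,\dots,y_T)'$. Given $u$, the least squares estimate is a function of $Uy$.

Let $\xi$ be $T^{-1/2}$ times the sum of the first $T$ process noise variables of the last state, and let $w$ be the measurement noise. The contribution of $\xi$ to the output is $\xi f$, where
$$f_t=T^{-1}\sum_{j=0}^{t-1}\rho^j,\qquad t\in[L{:}T].$$
Therefore
$$Uy=\pm\gamma UU'\mathbf 1+U(\xi f+w)+Z.$$
Given $u$, the remainder $Z$ is independent of $(\xi,w)$ and has the same law under both models. If $\xi_0$ and $w_0$ are functions of $u$ with
$$\gamma UU'\mathbf 1=U(\xi_0f+w_0), \tag{17}$$
then (8) shows that the conditional overlap is at least $\frac12\exp(-\xi_0^2-\|w_0\|^2)$.

*A change of measure.* Extend $f$ by zero outside $[L{:}T]$. On its support it is increasing and satisfies $t/(2T)\le f_t\le1$. Hence $T/16\le\|f\|_2^2\le T$, and the total variation of $f$ is at most two.

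Let $\mathbb Q$ be the input law with mean shifted to $\lambda f$, where $\lambda=\gamma^{1/2}T^{-1/4}$. Under $\mathbb Q$,
$$UU'=TI+O_P(\sqrt T),\qquad Uf=\kappa\mathbf 1+O_P(1),\qquad\kappa:=\langle f,u\rangle=\lambda\|f\|_2^2+O_P(\sqrt T).$$
The middle estimate holds because shifting $f$ by at most $L$ changes it by $O(1)$ in both $\|\cdot\|_1$ and $\|\cdot\|_2$.

Take $\xi_0=\gamma T/\kappa$ and $w_0=U^\dagger(\gamma UU'\mathbf 1-\xi_0Uf)$. With $\mathbb Q$-probability tending to one, (17) holds and $|\xi_0|\le17\gamma^{1/2}T^{1/4}$. Also $\|w_0\|=O_P(1)$. Let $E$ be the event that (17) holds and $\xi_0^2+\|w_0\|^2\le300\gamma\sqrt T$. Then $\mathbb Q(E)\ge1/2$ for large $T$.

By Cauchy–Schwarz,
$$\mathbb P(E)\ge\mathbb Q(E)^2e^{-\lambda^2\|f\|_2^2}\ge\tfrac14e^{-\gamma\sqrt T}.$$
So the two laws of $(u,Uy)$ have overlap at least $\frac18e^{-301\gamma\sqrt T}$. Lemma V.3 forces $301\gamma\sqrt T\ge\ln N-O(1)$, which proves the claim. ∎

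### E. Proof of Proposition IV.4

Take standard Gaussian inputs and noise, $\rho=1-1/L$, and $0<\gamma\le1$. Consider the minimal models
$$A=\begin{bmatrix}\rho&1/L\\0&\rho\end{bmatrix},\qquad B_\pm=\pm\gamma e_2,\qquad C=L^{-1/2}e_1',\qquad D=0.$$
Since $\|A^t\|\le\rho^t+t\rho^{t-1}/L$, we have $\|A^L\|\lesssim1$ and $\sum_t\|A^t\|^2\lesssim L$. Thus (4) holds with a universal $\Phi$.

The Markov parameters are $G_{t+1}=\pm\gamma L^{-3/2}t\rho^{t-1}$, so the squared separation is at least $c\gamma^2$. Every sufficiently small $s$ is therefore obtained with $\gamma^2\asymp s$.

The first state is driven by $\pm b*u$, its own standard white noise, and independent noise whose law does not depend on the sign. Here $b_t=\gamma\rho^{t-1}/L$ for $t\ge1$, so $\|b\|_2^2\le\gamma^2/L$. By (8) and Jensen's inequality, the overlap is at least $\frac12e^{-T\gamma^2/L}$. Lemma V.3 gives
$$T\gamma^2/L\ge\ln\big(N\sqrt{2/\delta}/8\big)\gtrsim\ln N.\qquad∎$$
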